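# The limits of quorum filtering in distributed stochastic gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the noise-induced error of quorum-coupled stochastic gradient descent can be reduced by redesigning the quorum variable. We use the continuous-time model of Boffi and Slotine, with $p\ge2$ agents, constant isotropic noise and a fixed coupling gain, and we allow the common signal to be any causal function of the agents' center of mass. The objectives are smooth and strongly convex on $\mathbb R^n$, with Lipschitz Hessian and minimizer in a known ball. As the running time $T$ tends to infinity, the minimax error is $\Theta(n/\log T)$ times the distortion bound given by Boffi and Slotine's argument. For $n=1$ and even $p$, this factor is asymptotic to $\pi^2/(4\log T)$. For even $p$ and a sufficiently wide Gaussian initialization, the lower bound is uniform in $p$, with the total work $pT$ in place of $T$. By contrast, a filter that can read one agent individually attains error $O(\sqrt{\log T/T})$.

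## 1 Introduction

A common way to parallelize stochastic gradient descent (SGD) is to run $p$ copies and pull each toward a shared signal. In Elastic Averaging SGD (EASGD), this signal is a low-pass filter of the agents' center of mass (Zhang et al., 2015). The same architecture appears in models of quorum sensing (Russo and Slotine, 2010), and synchronization is known to protect coupled systems from noise (Tabareau et al., 2010).

Boffi and Slotine (2020) quantified this protection for quorum SGD (QSGD), where the signal is the center of mass itself. Their error bound for strongly convex objectives has two terms. One is averaged noise, which vanishes as $p\to\infty$. The other is a *distortion* $\mathcal D$, caused by evaluating gradients away from the center of mass, which does not vanish. They also observed that the quorum variable may have arbitrary dynamics, and suggested designing nonlinear filters for it. We ask how much of the distortion such a filter can remove.

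We answer this question for constant isotropic noise, a fixed gain, and the smooth strongly convex objectives of Sec. 2.2. Let $\mathcal E_T$ be the best worst-case error attainable in time $T$ by a filter of the center of mass. The filter may use unlimited memory, randomness and unbounded feedback. For $p\ge2$ and $T\to\infty$ with all other parameters fixed, we prove

$$\mathcal E_T=\Theta\Big(\frac{n\,\mathcal D}{\log T}\Big),\qquad\text{and}\qquad \mathcal E_T\sim\frac{\pi^2}{4}\,\frac{\mathcal D}{\log T}\quad\text{if $n=1$ and $p$ is even.}$$

The constants in $\Theta$ are absolute. Reducing the error to $\varepsilon\mathcal D$ therefore takes time $\exp(\Theta(n/\varepsilon))$ as $\varepsilon\to0$.

Noise-induced bias is well understood for particular algorithms. Dieuleveut et al. (2020) expand it for constant-step SGD, and Glasgow et al. (2022) bound it sharply for local SGD. Mangold et al. (2024) and Versini et al. (2026) expand it for federated and decentralized SGD, and cancel its leading term by combining different step sizes. Our lower bound instead fixes the agents and covers every possible master. Oracle lower bounds such as those of Woodworth et al. (2021) also cover all algorithms, but they allow the workers to be redesigned, and they decay polynomially in the number of gradients.

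The closest statistical problems are Gaussian deconvolution, where high-frequency perturbations force logarithmic rates (Carroll and Hall, 1988; Fan, 1991), and density estimation from sums, where one takes a root of a characteristic function (Linton and Whang, 2002; Meister, 2007; Duval and Kappus, 2016). We borrow both ideas. Those works concern independent samples. Here the observer sees a whole trajectory and steers the hidden agents, so it can imprint structure on them and try to read it back later. The main step of our lower bound shows that no such strategy improves the exponential rate at which high frequencies are attenuated.

Sec. 2 gives the model and the background results. Sec. 3 proves the lower bound by hiding the phase of a small periodic ripple in the objective. Sec. 4 constructs a filter that matches it, and Sec. 5 concludes.

## 2 Mathematical preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathrm i$ for the imaginary unit.

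### 2.1 Quorum filters in continuous time

The agents $x^1,\dots,x^p\in\mathbb R^n$ obey

$$dx^i=\big(-\nabla f(x^i)+k(z_t-x^i)\big)dt+\sigma\,dW^i,\tag{1}$$

where $k,\sigma>0$ are fixed and the $W^i$ are independent Wiener processes. The center of mass is $x^\bullet=\frac1p\sum_ix^i$.

**Definition 2.1** (Quorum filter). A quorum filter consists of a signal $z_t$ and an output $\hat x$. The signal is a progressively measurable functional of $(x^\bullet_s)_{s\le t}$ and an independent random seed. The output is a measurable function of $(x^\bullet_s)_{s\le T}$ and the seed. We require that, for each objective in the class below, (1) has a weak solution on $[0,T]$ that is unique in law. The filter may depend on $T$ and on every parameter except $f$.

QSGD is the case $z=x^\bullet$, and EASGD is $\dot z=kp(x^\bullet-z)$. The definition includes iterate averaging and any well-posed nonlinear dynamics $\dot z=g(x^\bullet,z)$.

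### 2.2 Assumptions

Fix $0<\lambda<L$ and $Q,R>0$. Let $\mathcal F$ be the class of $f\in C^3(\mathbb R^n)$ with

$$\lambda I\le\nabla^2f\le LI,\qquad\|\nabla^3f\|\le Q,\qquad\|x_f^*\|\le R,$$

where $x_f^*$ is the minimizer. Unless stated otherwise, $p\ge2$ and the initial positions are arbitrary fixed points. Define

$$\mathcal E_T=\inf_{\text{filters}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat x-x^*_f\|,\qquad v=\frac{\sigma^2}{2(\lambda+k)},\qquad\mathcal D=\frac{p-1}{p}\cdot\frac{nQv}{2\lambda}.$$

In this notation, Thm. 5.1 of Boffi and Slotine (2020) bounds the long-run error of QSGD by $\sqrt n\,\mathcal D+\sqrt{n\sigma^2/(2p\lambda)}$. The factor $\sqrt n$ in the first term arises because they bound third derivatives one coordinate at a time. Under our operator-norm assumption their argument gives $\mathcal D$. We use their result only for comparison.

### 2.3 Background results

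Besides standard stochastic calculus, we use three published results.

- **Brascamp and Lieb (1976).** If $\nabla^2U\ge I$, the probability density proportional to $e^{-U}$ has covariance at most $I$.
- **Conway–Thompson** (Milnor and Husemoller, 1973, Ch. II, Thm. 9.5). For an absolute $c>0$, every $\mathbb R^n$ contains a self-dual lattice whose nonzero vectors have squared length at least $cn$.
- **Bohr–Favard** (see Hörmander, 1954). If $G:\mathbb R\to\mathbb R$ is bounded, $G'$ is Lipschitz, and the Fourier transform of $G$ vanishes on $(-1,1)$, then $\sup|G|\le\frac{\pi^2}{8}\operatorname{Lip}(G')$.

Let $b_n$ be the least constant such that $|G(0)|\le b_n\operatorname{Lip}(\nabla G)$ for all bounded $C^1$ functions $G:\mathbb R^n\to\mathbb R$ whose Fourier transform vanishes in the open unit ball.

**Lemma 2.1.** *We have $b_1\le\pi^2/8$, and $b_n\le Cn^2$ with $C$ absolute.*

*Proof.* The first claim is the Bohr–Favard inequality. For the second, fix an even Schwartz probability density on $\mathbb R$ with Fourier support in $[-\frac12,\frac12]$. Let $Y$ be $\sqrt n$ times a vector of $n$ independent samples from it. The characteristic function of $Y$ is supported in the ball of radius $\frac12$, so $\mathbb EG(Y)=0$. Taylor's formula gives $|G(0)|\le\frac12\operatorname{Lip}(\nabla G)\,\mathbb E\|Y\|^2$, and $\mathbb E\|Y\|^2=Cn^2$. ∎

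## 3 A lower bound for arbitrary quorum dynamics

We compare objectives that consist of the same quadratic plus translates of a periodic ripple. To see why they are hard to distinguish, take two agents and move them half a period in opposite directions. This shifts the phase of the ripple for both and leaves $x^\bullet$ unchanged. Only the quadratic confinement breaks the symmetry, and we show that its observable effect is exponentially small.

### 3.1 The filtering problem

We first study the normalized system

$$dx^i=\big(u_t-x^i-h(x^i+\alpha\theta)\big)dt+\sqrt2\,dW^i,\qquad\alpha\in\mathbb Z_\nu,\tag{2}$$

where $u$ is the signal of a quorum filter and $\nu\ge2$ divides $p$. The ripple $h(x)=\sum_{w\in\Xi}a_we^{\mathrm iw\cdot x}$ is a nonzero $\mathbb R^n$-valued trigonometric polynomial. The nonzero vectors of the lattice $\Xi$ have length at least $\omega$, and $\nu\theta\cdot w\in2\pi\mathbb Z$ for all $w\in\Xi$. Put

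$$A=\sum_w\|a_w\|,\qquad\ell^2=(1-1/\nu)\,\omega^2.$$

In Secs. 3.1–3.3, constants $C$ depend only on $n$ and $\nu$. We assume $A\le A_0$, where $A_0=A_0(n,\nu)\le1$ is sufficiently small.

Split the agents into groups of size $\nu$. For one group, let $m$ be its mean and let $r=(x^i-m)_i$. Then $r$ lies in $H=\{r\in(\mathbb R^n)^\nu:\sum_ir^i=0\}$. Let $P$ be the orthogonal projection onto $H$, and set $W^\perp=PW$ and $B=\nu^{-1/2}\sum_iW^i$.

Let $\mathbb P$ be the reference law with $h=0$. Under it,

$$dm=(u-m)dt+\sqrt{2/\nu}\,dB,\qquad dr=-r\,dt+\sqrt2\,dW^\perp.$$

Let $\mathcal G_t$ be generated by the seed and the paths $(m,B)$ of all groups up to time $t$. It contains everything the filter knows. Under $\mathbb P$, the Ornstein–Uhlenbeck processes $r$ of the different groups are independent of each other and of $\mathcal G_T$.

By Girsanov's theorem, the law $\mathbb P_\alpha$ of (2) has a density that is a product of one factor $Z$ per group. Each factor satisfies $Z_0=1$ and

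$$dZ=-Z\big(2^{-1/2}\,\mathbf h_t(r_t)\cdot dW^\perp+g_t(r_t)\cdot dB\big),$$

where

$$\mathbf h_t(r)=\big(h(m_t+r^i+\alpha\theta)\big)_i,\qquad g_t(r)=(2\nu)^{-1/2}\sum_ih(m_t+r^i+\alpha\theta).$$

For $r_0$ with law $\mu$, define

$$\Gamma^\alpha_t(\phi)=\mathbb E[Z_t\phi(r_t)\mid\mathcal G_t],\qquad G_t^{\alpha,\mu}=\Gamma_t^\alpha(g_t)/\Gamma_t^\alpha(1).$$

Since $\mathbf h$ and $g$ are bounded by $CA$, we have $\|G_t^{\alpha,\mu}\|\le CA$ and

$$\|Z_t^{\pm1}\|_q\le e^{C_qA^2t},\qquad\|\Gamma_t^\alpha(1)^{\pm1}\|_q\le e^{C_qA^2t}.\tag{3}$$

The second bound follows from the first by Jensen's inequality.

Let $S_t$ be the semigroup of $r$. Apply Itô's formula to $Z_s(S_{t-s}\phi)(r_s)$ and integrate out $r$. This gives the mild form of the Zakai equation (see Bain and Crisan, 2009):

$$\Gamma^\alpha_t(\phi)=\mu(S_t\phi)-\int_0^t\Gamma^\alpha_s(\mathbf h_s\cdot\nabla S_{t-s}\phi)\,ds-\int_0^t\Gamma^\alpha_s(g_sS_{t-s}\phi)\cdot dB_s.\tag{4}$$

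The next two lemmas use only that $m$ is adapted to a filtration in which $B$ is a Wiener process, and that $r$ is independent of this filtration. They therefore hold for every feedback law.

### 3.2 Attenuation of the phase

**Lemma 3.1.** *If $\mu$ is a centered isotropic Gaussian on $H$ with variance at least one, then*

$$\|G_t^{\alpha,\mu}-G_t^{0,\mu}\|_3\le CA\,e^{CAt}\,e^{-(1-A)\ell^2/2}.$$

*Proof.* For $\xi\in H$ and $j\in\mathbb Z_\nu$, let $e_\xi(r)=e^{\mathrm i\xi\cdot r}$ and

$$\hat\Gamma_t(j,\xi)=\frac1\nu\sum_\alpha e^{-2\pi\mathrm ij\alpha/\nu}\,\Gamma_t^\alpha(e_\xi).$$

Define $[w]\in\mathbb Z_\nu$ by $e^{\mathrm iw\cdot\theta}=e^{2\pi\mathrm i[w]/\nu}$. Let $w^{(i)}$ have $w$ in slot $i$ and zero elsewhere. Multiplying $e_\xi$ by the frequency-$w$ term of $h(m+r^i+\alpha\theta)$ produces a factor $a_we^{\mathrm iw\cdot m}$ and changes the index by

$$(j,\xi)\mapsto(j-[w],\ \xi+Pw^{(i)}).\tag{5}$$

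We construct a weight that is invariant under these moves. Let

$$\Lambda_j=\Big\{P\mathbf w:\mathbf w\in\Xi^\nu,\ \sum_i[w^i]=j\Big\},\qquad\psi(j,\xi)=\tfrac12\inf_{y\in\Lambda_j}\min\{\ell,\|\xi+y\|\}^2.$$

Invariance holds because $\Lambda_{j-[w]}+Pw^{(i)}=\Lambda_j$.

Next, $\|P\mathbf w\|^2=\frac1\nu\sum_{i<i'}\|w^i-w^{i'}\|^2$. If the $w^i$ are not all equal, at least $\nu-1$ pairs differ, so $\|P\mathbf w\|\ge\ell$. If they are all equal, then $P\mathbf w=0$ and $\sum_i[w^i]=0$. Hence

$$\psi(0,\xi)\le\tfrac12\|\xi\|^2,\qquad\psi(j,0)=\tfrac12\ell^2\quad(j\ne0).\tag{6}$$

We also claim that, for $0<\tau\le1$,

$$\psi(j,\xi)\le\psi(j,\tau\xi)+\tfrac12(1-\tau^2)\|\xi\|^2.\tag{7}$$

Fix $y\in\Lambda_j$. Either $y=0$ or $\|y\|\ge\ell$. So whenever $\|\tau\xi+y\|<\ell$,

$$\tau\,\xi\cdot y=(\tau\xi+y)\cdot y-\|y\|^2\le0.$$

The $\tau$-derivative of $\frac12\min\{\ell,\|\tau\xi+y\|\}^2$ is therefore at most $\tau\|\xi\|^2$ almost everywhere. Integrating and taking the infimum over $y$ proves (7).

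Now define

$$N_t=\sup_{s\le t,\ j,\ \xi}e^{(1-A)\psi(j,\xi)}\,\|\hat\Gamma_s(j,\xi)\|_4,$$

which is finite by (3). We have $S_{t-s}e_\xi=\kappa_se_{\xi_s}$, where $\xi_s=e^{s-t}\xi$ and $\kappa_s=\exp\big(-\frac12(\|\xi\|^2-\|\xi_s\|^2)\big)$. By (7),

$$e^{(1-A)\psi(j,\xi)}\kappa_s\le\kappa_s^A\,e^{(1-A)\psi(j,\xi_s)}.$$

Take $\phi=e_\xi$ in (4) and extract the $j$-th Fourier coefficient in $\alpha$. The initial term vanishes for $j\ne0$, and it is at most $e^{-\|\xi\|^2/2}$ for $j=0$. For the integrals, use the invariance of $\psi$ under (5) and the Burkholder–Davis–Gundy inequality. This gives

$$e^{(1-A)\psi(j,\xi)}\|\hat\Gamma_t(j,\xi)\|_4\le1+CA\int_0^t\|\xi_s\|\kappa_s^AN_s\,ds+CA\Big(\int_0^tN_s^2ds\Big)^{1/2}.$$

Since $\frac{d}{ds}\kappa_s^{2A}=2A\|\xi_s\|^2\kappa_s^{2A}$, we have $\int_0^t\|\xi_s\|^2\kappa_s^{2A}ds\le1/(2A)$. Cauchy–Schwarz gives $N_t^2\le2+CA\int_0^tN_s^2ds$, and Grönwall's inequality gives $N_t\le\sqrt2\,e^{CAt}$.

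By (6), the Fourier coefficients of $\alpha\mapsto\Gamma_t^\alpha(1)$ with $j\neq0$ have $L^4$ norm at most $N_te^{-(1-A)\ell^2/2}$. By invariance under (5), those of $\alpha\mapsto\Gamma_t^\alpha(g_t)$ obey the same bound multiplied by $CA$. Finally,

$$G_t^{\alpha,\mu}-G_t^{0,\mu}=\frac{\Gamma^\alpha_t(g_t)-\Gamma^0_t(g_t)-G_t^{0,\mu}\big(\Gamma^\alpha_t(1)-\Gamma^0_t(1)\big)}{\Gamma^\alpha_t(1)},$$

where each $g_t$ carries the phase of the $\Gamma$ applied to it. Hölder's inequality and (3) with $q=12$ complete the proof. ∎

### 3.3 Extension to long horizons

The factor $e^{CAt}$ prevents us from applying Lemma 3.1 at exponentially large times. We apply it on a sliding window instead, and show that the state at the start of the window is forgotten. The use of antisymmetric products for this purpose comes from filter stability theory (Atar and Zeitouni, 1997). Let $\mu_*$ be the standard Gaussian on $H$.

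**Lemma 3.2.** *For every $y\in H$,*

$$\|G_t^{\alpha,\delta_y}-G_t^{\alpha,\mu_*}\|_3\le CA(1+\|y\|)\,e^{CAt-t/2}.$$

*Proof.* Let $r$ and $r'$ be independent Ornstein–Uhlenbeck processes started from $\delta_y$ and $\mu_*$. Let $Z$ and $Z'$ be their likelihood factors, built from the same $m$, $B$ and $\alpha$. Put $\Psi_t(\phi)=\mathbb E[Z_tZ_t'\phi(r_t,r_t')\mid\mathcal G_t]$. Write $S_t$ for the product semigroup, and let a prime denote evaluation at $r'$. As in (4),

$$\Psi_t(\phi)=\Psi_0(S_t\phi)+\int_0^t\Psi_s\big((g_s\cdot g_s'-(\mathbf h_s,\mathbf h_s')\cdot\nabla)S_{t-s}\phi\big)ds-\int_0^t\Psi_s\big((g_s+g_s')S_{t-s}\phi\big)\cdot dB_s.$$

Let $\mathcal A$ be the set of continuous complex functions with $\phi(r,r')=-\phi(r',r)$ and $|\phi|\le1+\|r-r'\|$. For $\phi\in\mathcal A$, Mehler's formula gives

$$|S_t\phi|\le C(1+e^{-t}\|r-r'\|),\qquad\|\nabla S_t\phi\|\le Ce^{-t}(1+t^{-1/2})(1+e^{-t}\|r-r'\|).$$

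It follows that $|S_t\phi|\le Ce^{-t}(1+\|r-r'\|)$. If $t\le1$ or $\|r-r'\|\ge e^t$, this comes from the first bound. Otherwise, integrate the second bound from the diagonal, where the antisymmetric function $S_t\phi$ vanishes.

All operators in the equation for $\Psi$ preserve antisymmetry. Each test function in its integrals is therefore a finite sum $\sum_wc_we^{\mathrm iw\cdot m_s}\phi_w$, with deterministic $\phi_w\in\mathcal A$ and

$$\sum_w|c_w|\le CAe^{-(t-s)}\big(1+(t-s)^{-1/2}\big).$$

In the stochastic integral the last factor is absent. Consequently the finite quantity $D_t=\sup_{s\le t,\,\phi\in\mathcal A}e^{s/2}\|\Psi_s(\phi)\|_4$ satisfies $D_t\le C(1+\|y\|)+CAD_t$. For small $A_0$ this gives $D_t\le C(1+\|y\|)$.

The difference in the statement equals $\Psi_t(g_t-g_t')/\Psi_t(1)$. By the same expansion, its numerator has $L^4$ norm at most $CAD_te^{-t/2}$. Its denominator is a product of two factors controlled by (3), so Hölder's inequality applies. ∎

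**Lemma 3.3** (The phase is hidden). *Let $V=\max_i\mathbb E\|x_0^i\|^2$. For deterministic initial positions, the total variation distance on $\mathcal G_T$ satisfies*

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)^2\le C(1+V)\,pA^2\big(Te^{-(1-CA)\ell^2}+\ell^2\big).$$

*If the initial positions are instead i.i.d. centered isotropic Gaussians with variance at least one, the bound holds without the last term $\ell^2$.*

*Proof.* For each group, let $\mu_0$ be the law of $r_0$. By Bayes' formula and independence of the groups,

$$\hat g_t:=G_t^{\alpha,\mu_0}=\mathbb E_\alpha[g_t(r_t)\mid\mathcal G_t].$$

By (4) with $\phi=1$, the density of $\mathbb P_\alpha$ on $\mathcal G_T$ is the stochastic exponential of $-\sum_{\text{groups}}\int\hat g\cdot dB$.

We compare $\hat g$ with a process $\bar g$ that does not depend on $\alpha$. For $t<\ell^2$, put $\bar g_t=G_t^{0,\mu_0}$. For $t\ge\ell^2$, let $\bar g_t$ be $G^{0,\mu_*}_{\ell^2}$, computed from $m$ and the increments of $B$ on $[t-\ell^2,t]$. This process is bounded and adapted, and we take a progressive version. Let $\bar{\mathbb P}$ have the density obtained by replacing $\hat g$ with $\bar g$. On $\mathcal G_T$,

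$$\operatorname{KL}(\mathbb P_\alpha\,\|\,\bar{\mathbb P})=\frac12\sum_{\text{groups}}\int_0^T\mathbb E_\alpha\|\hat g_t-\bar g_t\|^2dt.\tag{8}$$

Fix a group and a time $t\ge\ell^2$, and put $t_0=t-\ell^2$. Let $\tilde{\mathbb P}$ be obtained from $\mathbb P_\alpha$ by removing the ripple for this group during $[t_0,t]$. Up to time $t$, we then have $d\mathbb P_\alpha/d\tilde{\mathbb P}=Z_t/Z_{t_0}$.

Condition on the full history up to $t_0$, and write $y=r_{t_0}$. Under $\tilde{\mathbb P}$, this group's $B$ is a Wiener process on the window. Its $r$ is an Ornstein–Uhlenbeck process started at $y$ and independent of $\mathcal G_t$, because $d\tilde{\mathbb P}/d\mathbb P$ does not involve the increments of its $W^\perp$ after $t_0$. Thus Lemmas 3.1 and 3.2 apply on the window.

By Bayes' formula, the $\mathbb P_\alpha$-expectation of $g_t(r_t)$ given this history and $\mathcal G_t$ is $G_{\ell^2}^{\alpha,\delta_y}$. Jensen's inequality therefore gives the first step in

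$$\mathbb E_\alpha\|\hat g_t-\bar g_t\|^2\le\mathbb E_\alpha\big\|G_{\ell^2}^{\alpha,\delta_y}-G_{\ell^2}^{0,\mu_*}\big\|^2\le CA^2e^{-(1-CA)\ell^2}\big(1+\mathbb E_\alpha\|r_{t_0}\|^2\big).$$

For the second step, change measure to $\tilde{\mathbb P}$ and apply conditional Hölder with exponents $3$ and $3/2$. Then use (3) and the two lemmas. Moreover $\mathbb E_\alpha\|r_{t_0}\|^2\le C(1+V)$, since the ripple adds only a bounded drift to $r$.

For $t<\ell^2$, the integrand in (8) is at most $CA^2$. In the Gaussian case it is at most $CA^2e^{-(1-CA)\ell^2}$. To see this, remove the group's ripple on $[0,t]$ and apply Lemma 3.1 directly, without conditioning on $r_0$, which is independent of $m_0$.

Insert these estimates in (8), and apply Pinsker's inequality for $\alpha=0$ and $\alpha=1$. ∎

### 3.4 From the phase to the minimizer

**Theorem 3.1** (Lower bound for every quorum filter). *There is an absolute constant $c>0$ with the following properties.*

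*(a) For fixed $p\ge2$ and fixed initial positions,*

$$\liminf_{T\to\infty}\mathcal E_T\log T\ge c\,n\,\mathcal D.$$

*If $n=1$, one may replace $c$ by $\pi^2/4$ for even $p$, and by $(1-p^{-2})\pi^2/4$ for odd $p$.*

*(b) Let $p$ be even, and let the initial positions be i.i.d. $N(0,s^2I)$ with $s^2\ge v$. There is $T_0$, independent of $p$ and $T$, such that*

$$\mathcal E_T\ge\frac{c\,n\,\mathcal D}{\log(pT)}\qquad\text{whenever }pT\ge T_0.$$

*Proof.* Take $\nu=p$ in (a) and $\nu=2$ in (b). Suppose we are given:

- a lattice $\Xi_1$ whose nonzero vectors have length at least one;
- a real nonconstant trigonometric polynomial $\Phi$ with frequencies in $\Xi_1$ and $\|\nabla^3\Phi\|\le1$;
- a vector $\vartheta$ with $\nu\vartheta\cdot\Xi_1\subset2\pi\mathbb Z$.

Put $\beta=\frac12\|\nabla\Phi(\vartheta)-\nabla\Phi(0)\|$ and

$$\omega^2=\frac{\nu}{\nu-1}\log(pT),\qquad\lambda'=\lambda+\frac{Q\sqrt v}{\omega}\sup\|\nabla^2\Phi\|,\qquad\rho^2=\frac{\sigma^2}{2(\lambda'+k)}\le v.$$

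Consider the objectives

$$f_\alpha(x)=\frac{\lambda'}2\|x\|^2+\frac{Q\rho^3}{\omega^3}\,\Phi\Big(\frac{\omega x}{\rho}+\alpha\vartheta\Big).$$

For large $\omega$ they belong to $\mathcal F$. Their minimizers are $O(\omega^{-2})$, so the equation $\nabla f_\alpha=0$ gives

$$x^*_{f_\alpha}=-\frac{Qv}{\lambda\omega^2}\big(\nabla\Phi(\alpha\vartheta)+o(1)\big).$$

Measure length in units of $\rho$ and time in units of $1/(\lambda'+k)$. Then (1) becomes (2), with $\Xi=\omega\Xi_1$, $\theta=\vartheta/\omega$, $A=O(\omega^{-2})$ and $\ell^2=\log(pT)$. In particular $A\ell^2=O(1)$.

Lemma 3.3 now gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0$. In case (b) this convergence is uniform in $p$ as $pT\to\infty$. Le Cam's two-point inequality yields

$$\mathcal E_T\ge\tfrac12\|x^*_{f_0}-x^*_{f_1}\|\,(1-o(1))=(\beta-o(1))\frac{Qv}{\lambda\omega^2}.$$

The right side is $(2\beta/n-o(1))\mathcal D/\log T$ in (a). It is at least $(\beta/n-o(1))\mathcal D/\log(pT)$ in (b).

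It remains to choose the ripple. We may start from any periodic function with $1$-Lipschitz Hessian, because its Fejér means preserve this bound and converge in $C^1$.

For $n=1$, take $\Xi_1=\mathbb Z$. Let $E(x)=\pi^2/8-x^2/2$ for $|x|\le\pi/2$, extended by $E(x+\pi)=-E(x)$. For even $p$, take $\Phi'=E$ and $\vartheta=\pi$, which gives $\beta=\pi^2/8$. For odd $p$, take $\Phi'=E(\cdot-\frac{\pi}{2p})$ and $\vartheta=\pi+\pi/p$, which gives $\beta=(1-p^{-2})\pi^2/8$.

For general $n$, let $\mathcal L$ be a Conway–Thompson lattice with shortest length $a$, and take $\Xi_1=\mathcal L/a$. By self-duality the period lattice is $2\pi a\mathcal L$, whose shortest vector has length $d=2\pi a^2\ge cn$. Let $\vartheta$ be $\lfloor\nu/2\rfloor/\nu$ times such a vector. Its distance from every period is at least $d/3$.

The function $\phi(x)=x_1(1-\|x\|^2)_+^4$ satisfies $\|\nabla^3\phi\|\le C_1$ with $C_1$ absolute. Let $\Phi$ be the periodization of $C_1^{-1}(d/3)^3\phi(3x/d)$. The translates have disjoint supports, so $\|\nabla^3\Phi\|\le1$. Also $\nabla\Phi(\vartheta)=0$ and $\|\nabla\Phi(0)\|=d^2/(9C_1)$. Hence $\beta$ is at least an absolute constant times $n^2$. ∎

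### 3.5 Discussion

Part (b) shows that adding agents does not avoid the logarithm. The obstruction comes from observing only their average, as the following comparison shows.

**Lemma 3.4.** *A filter that reads $x^1$ can attain error $O(\sqrt{\log T/T})$ uniformly over $\mathcal F$. In particular, this holds for a quorum filter when $p=1$.*

*Proof.* For small $\gamma>0$, set $y_0=x_0^1$ and

$$z=x^1+\frac{y-x^1}{k\gamma^2},\qquad dy=\gamma\big(dx^1-k(z-x^1)dt\big).$$

Then $dy=\gamma(-\nabla f(x^1)dt+\sigma dW^1)$. Put $Y=\mathbb E\|y-x_f^*\|^2$ and $X=\mathbb E\|x^1-y\|^2$. Itô's formula and Young's inequality give

$$\dot Y\le-\gamma\lambda Y+\gamma L^2X/\lambda+n\gamma^2\sigma^2,\qquad\dot X\le-\gamma^{-2}X+\gamma^2L^2Y+n\sigma^2.$$

For small $\gamma$, it follows that $\frac d{dt}(Y+\gamma^2X)\le-\frac{\gamma\lambda}2(Y+\gamma^2X)+2n\gamma^2\sigma^2$. Choose $\gamma=2\log T/(\lambda T)$ and output $y_T$. ∎

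## 4 A matching quorum filter

We now match Thm. 3.1(a) with a signal that uses no feedback. In this section, constants $C$ may depend on all fixed parameters, but not on $T$ or on $f\in\mathcal F$.

### 4.1 Scanning the quorum variable

Measure length in units of $\sqrt v$ and time in units of $1/(\lambda+k)$. This changes $\log T$ by a constant. Equation (1) becomes

$$dx^i=(u_t-\nabla U(x^i))dt+\sqrt2\,dW^i,\qquad U(x)=\frac{f(\sqrt v\,x)+kv\|x\|^2/2}{(\lambda+k)v}+\text{const},$$

where $u$ is a fixed positive multiple of $z$. We have

$$I\le\nabla^2U\le CI,\qquad\|\nabla U(0)\|\le C,\qquad\|\nabla^3U\|\le q:=\frac{Q\sqrt v}{\lambda+k}.$$

Choose the constant so that $\varrho=e^{-U}$ is a probability density, and let $M(\zeta)=\int e^{\zeta\cdot x}\varrho(x)dx$ for $\zeta\in\mathbb C^n$.

For a constant input $u=j$, the agents evolve independently, with stationary density proportional to $e^{j\cdot x}\varrho(x)$. This is the local Gibbs measure used by Chaudhari et al. (2017). The stationary mean of $\exp(p\,\zeta\cdot x^\bullet)$ is therefore

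$$F_j(\zeta)=\big(M(j+\zeta)/M(j)\big)^p.$$

Let $J=\lceil(\log T)^{3/4}\rceil$, $\delta_0=T^{-1/2}\exp((\log T)^{7/8})$ and $\mathcal K=\{\zeta:\|\Re\zeta\|_\infty\le1,\ \|\Im\zeta\|_\infty\le J\}$. The filter has three steps.

1. Hold $u=j$ for equal times at each $j\in\{-J,\dots,J\}^n$. Let $\hat F_j(\zeta)$ be the time average of $\exp(p\,\zeta\cdot x^\bullet)$ over that interval.
2. Call an objective in $\mathcal F$ *consistent* if its functions $F_j$ satisfy $\max_j\sup_{\mathcal K}|\hat F_j-F_j|<\delta_0$.
3. Output the center of the smallest closed ball containing the minimizers of all consistent objectives, or $0$ if there are none.

As in Donoho and Liu (1991), the analysis reduces to a modulus of continuity.

**Lemma 4.1.** *The true objective is consistent with probability $1-o(1/\log T)$. Moreover, there is $N=(\frac12-o(1))\log T$ such that the transforms $M_1,M_2$ of any two consistent objectives satisfy*

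$$|M_1(\zeta)^p-M_2(\zeta)^p|\le e^{-N}M_1(\Re\zeta)^p\qquad\text{for }\|\Re\zeta\|_\infty\le J+1,\ \ \|\Im\zeta\|_\infty\le J.\tag{9}$$

*Proof.* Two agents driven by the same noise and by inputs $u,u'$ satisfy

$$\|x_t-x_t'\|\le e^{-t}\|x_0-x_0'\|+\sup\|u-u'\|.$$

Let $\mathbf x$ be the vector of all agents. Comparison with a stationary solution for $u'=0$ gives $\mathbb Ee^{a\|\mathbf x\|}\le e^{C_aJ}$ for every fixed $a$. This holds throughout the scan and under each of the stationary laws.

For $\zeta\in2\mathcal K$, the function $\phi(\mathbf x)=\exp(\zeta\cdot\sum_ix^i)$ and its gradient are bounded by $CJe^{C\|\mathbf x\|}$. Couple the agents to a stationary solution with input $j$. For $s\le t$ in the $j$-th interval, this gives

$$\big|\mathbb E[\phi(\mathbf x_t)\mid\mathbf x_s]-F_j(\zeta)\big|\le e^{-(t-s)+CJ+C\|\mathbf x_s\|}.$$

Expanding the square of the time average yields $\mathbb E|\hat F_j(\zeta)-F_j(\zeta)|^2\le e^{CJ}/T$. The difference is entire in $\zeta$, so the mean value inequality gives

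$$\mathbb E\max_j\sup_{\mathcal K}|\hat F_j-F_j|^2\le e^{CJ}/T.$$

Markov's inequality proves the first claim.

For two consistent objectives, the functions $F_j$ differ by at most $2\delta_0$ on $\mathcal K$. They are bounded there by $e^{CJ}$. At real points they are at least $e^{-CJ}$, by Jensen's inequality. Start from $M_1(0)=M_2(0)=1$ and multiply their ratios along at most $nJ$ unit steps of the grid. This gives $(M_2(j)/M_1(j))^p=1+O(e^{CJ}\delta_0)$. Since $M(j+\zeta)^p=M(j)^pF_j(\zeta)$, we obtain (9) with $e^{-N}=e^{CJ}\delta_0$. ∎

### 4.2 Taking the $p$-th root

To recover $M_1-M_2$ from (9), we must divide by a function that may have complex zeros. The next lemma does this by reflection and the maximum principle. It reaches the same frequency $\omega$ that appeared in the lower bound.

**Lemma 4.2.** *For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for large $T$, (9) implies*

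$$|M_1(\mathrm i\xi)-M_2(\mathrm i\xi)|\le3e^{-\eta^2N/2}\qquad\text{whenever }\|\xi\|^2\le\Omega^2:=(1-\varepsilon)\frac{2p}{p-1}N.$$

*Proof.* Let $t_0=\|\xi\|\in(0,\Omega]$. Restrict $M_1$ and $M_2$ to the complex line through $\xi/t_0$, with coordinate $s+\mathrm it$. We may assume the restrictions are not identical.

By Brascamp–Lieb, $0\le(\log M_i)''\le1$ on the real axis. By (9), $\log M_1-\log M_2=O(e^{-N})$ on $[-J-1,J+1]$. Its second derivative is bounded, so its first derivative is $O(e^{-N/2})$ on $[-J,J]$.

Let $Y=\sum_{i=0}^{p-1}M_1^iM_2^{p-1-i}$, so that $M_1^p-M_2^p=(M_1-M_2)Y$. On the real axis, $(\log Y)''$ is a weighted mean of the second logarithmic derivatives of the summands, plus the weighted variance of their first logarithmic derivatives. Hence $(\log Y)''\le p-1+\eta$ on $[-J,J]$ for large $T$. On $|s|\le J$, define

$$a(s,t)=\log\frac{3M_1(s)}{|(M_1-M_2)(s+\mathrm it)|},\qquad b(s,t)=\mathbf 1_{t>0}\log\frac{Y(s)}{|Y(s+\mathrm it)|}.$$

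Both functions are nonnegative, because $M_1$, $M_2$ and $Y$ are Laplace transforms of positive measures and $M_2(s)\le2M_1(s)$.

The logarithm in $b$ is smooth near the real axis, even in $t$, and zero at $t=0$. So $b$ is $C^1$ across that axis. The logarithm of the modulus of an entire function is subharmonic, and therefore, as distributions,

$$\Delta a\le1,\qquad\Delta b\le(p-1+\eta)\mathbf 1_{t>0}.$$

Since $Y(s)\ge M_1(s)^{p-1}$, (9) also gives $a+b\ge N$ for $0<t\le J$.

Put $t_1=t_0/p$ and $t_2=t_0+\eta\sqrt N$. On the rectangle $|s|\le J$, $t_1\le t\le t_2$, compare

$$F(s,t)=a(s,t)+b(s,2t_1-t)$$

with

$$\varphi(s,t)=\frac{1+\eta}2(t_2-t)^2+\frac{p-1+\eta}2(2t_1-t)_+^2-\frac\eta2s^2.$$

The Laplacian bounds show that $F-\varphi$ is superharmonic. The maximum of $\varphi$ is

$$\varphi(0,t_1)=\frac{p-1}{2p}t_0^2+O(\eta N)\le(1-\varepsilon+O(\eta))N,$$

which is at most $N$ for small $\eta$. We check each part of the boundary.

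- On the bottom edge, $F=a+b\ge N\ge\varphi$.
- On the top edge, $\varphi\le0\le F$, since $t_2\ge2t_1$.
- On the vertical edges, $\varphi\le N-\eta J^2/2\le0\le F$, since $J^2/N\to\infty$.

Thus $F\ge\varphi$ throughout. Because $2t_1\le t_0$, evaluating at $(0,t_0)$ gives $a(0,t_0)\ge\eta^2N/2$, which is the claim. ∎

### 4.3 Convergence analysis

**Lemma 4.3.** *Uniformly over pairs $f_1,f_2\in\mathcal F$ that satisfy the conclusion of Lemma 4.2,*

$$\|x^*_{f_1}-x^*_{f_2}\|\le(2b_n+o(1))\frac{Qv}{\lambda\Omega^2}\qquad(T\to\infty).$$

*Proof.* Consider any sequence of such pairs with $T\to\infty$, and put $d=\varrho_1-\varrho_2$. The densities and their first three derivatives are uniformly bounded. The densities are also uniformly bounded below on compact sets.

Let $\chi$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. Put $\chi_\Omega=\Omega^n\chi(\Omega\,\cdot)$. By hypothesis, $\chi_\Omega*d$ and its derivatives decay faster than any power of $\Omega$. The moments of $\chi$ of positive order vanish, so Taylor's formula applied to $\nabla^jd-\chi_\Omega*\nabla^jd$ gives

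$$\sup\|\nabla^jd\|=O(\Omega^{j-3}),\qquad j=0,1,2.$$

Hence $U_1-U_2\to0$ in $C^2$ on compact sets. On such sets,

$$\nabla^3d=-\varrho_1(\nabla^3U_1-\nabla^3U_2)+o(1).$$

Let $x_0=x^*_{f_1}/\sqrt v$, let $e$ be a unit vector with $\partial_ed(x_0)=\|\nabla d(x_0)\|$, and define

$$G(y)=\Omega^2\,\partial_ed(x_0+y/\Omega)/\varrho_1(x_0).$$

These functions and their first two derivatives are uniformly bounded, and $\|\nabla^2G\|\le2q+o(1)$ on compact sets. Their Fourier transforms tend to zero uniformly on the unit ball.

By Arzelà–Ascoli, every subsequence has a further subsequence converging locally in $C^1$. The limit is bounded, its gradient is $2q$-Lipschitz, and its Fourier transform vanishes in the open unit ball. Therefore $\limsup G(0)\le2qb_n$.

At $x_0$ we have $\nabla U_2-\nabla U_1=\nabla d/\varrho_1+O(\Omega^{-3})$. In the original units this gives $\|\nabla f_2(x^*_{f_1})\|\le(2b_n+o(1))Qv/\Omega^2$. Strong convexity of $f_2$ completes the proof. ∎

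**Theorem 4.1** (The minimax error of quorum filtering). *There are absolute constants $c_1,c_2>0$ such that, under the assumptions of Sec. 2.2,*

$$c_1n\le\liminf_{T\to\infty}\frac{\mathcal E_T\log T}{\mathcal D}\le\limsup_{T\to\infty}\frac{\mathcal E_T\log T}{\mathcal D}\le c_2n.$$

*If $n=1$ and $p$ is even, the limit exists and equals $\pi^2/4$. If $n=1$ and $p$ is odd, all limit points lie in $[(1-p^{-2})\pi^2/4,\ \pi^2/4]$.*

*Proof.* The lower bounds are Thm. 3.1(a). For the upper bounds, use the filter of Sec. 4.1. Its error never exceeds $2R$. By Lemma 4.1, the event that the true objective is inconsistent therefore contributes $o(1/\log T)$.

Outside that event, the error is at most the diameter of the set of consistent minimizers. When $n=1$, it is at most half the diameter. Lemmas 4.1–4.3 bound this diameter by

$$\frac{2b_n+o(1)}{1-\varepsilon}\cdot\frac{p-1}{p}\cdot\frac{Qv}{\lambda\log T}=\frac{4b_n/n+o(1)}{1-\varepsilon}\cdot\frac{\mathcal D}{\log T}.$$

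Let $\varepsilon\to0$ and apply Lemma 2.1. ∎

## 5 Conclusion

With constant isotropic noise and a fixed gain, a suitable quorum filter drives the error to zero, but only at a logarithmic rate. The optimal error depends on $Q$, $\sigma$, $\lambda$ and $k$ exactly as the distortion bound of Boffi and Slotine does. Feedback does not improve the rate, and for $n=1$ and even $p$ it does not improve the constant either. A polynomial rate requires a change of architecture, such as reading one agent individually.

The matching filter establishes what is statistically possible, and we make no claim about its computational cost. We have not determined the exact constant for odd $p$ or for $n>1$. Our results also do not cover state-dependent noise or time-varying gains.
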